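# A short proof of strong convergence of a viscosity extragradient scheme for strict pseudo-contractions and multivalued nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Vahidi, Latif and Eslamian for a monotone Lipschitz-type equilibrium problem coupled with two fixed point problems. As printed, that theorem is false. Its proof uses two unstated hypotheses: the weight of the multivalued mapping stays away from zero, and this mapping has compact values. We show by examples that neither can simply be omitted. We prove the theorem when that weight is nonnegative, the viscosity parameter is of smaller order than the weight, and the mapping has compact values or satisfies the demiclosedness principle. Continuity of the bifunction is not required. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

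**MSC:** 47H10; 47H09; 47J25; 65K15

**Keywords:** Ky Fan inequality; extragradient method; viscosity approximation; strict pseudo-contraction; multivalued nonexpansive mapping

## 1 Introduction

Strict pseudo-contractions go back to Browder and Petryshyn [1]. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $\beta\in[0,1)$, a mapping $S:C\to C$ is a *$\beta$-strict pseudo-contraction* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\beta\|(x-Sx)-(y-Sy)\|^2,\quad \forall x,y\in C.$$

A *$k$-contraction* is a mapping with Lipschitz constant $k\in[0,1)$.

Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$, with the Hausdorff metric $d_H$. A mapping $T:C\to CB(C)$ is *nonexpansive* if $d_H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$. We write $F(S)=\{x:Sx=x\}$ and $F(T)=\{x:x\in Tx\}$.

By a *bifunction* we mean a function $f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$. Its equilibrium problem, or Ky Fan inequality, has the solution set

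$$\operatorname{Sol}(f,C)=\{x\in C: f(x,v)\ge0,\ \forall v\in C\}.$$

**Definition 1.1** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *Lipschitz-type continuous* [2], with constants $c_1,c_2>0$, if

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in C.$$

Building on work of Anh [3], Vahidi, Latif and Eslamian [4] combined the extragradient method for equilibrium problems [5] with Moudafi's viscosity method [6]. Starting from $x_0\in C$, their scheme is

$$\begin{cases}
w_n=\arg\min\{\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\
z_n=\arg\min\{\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2:z\in C\},\\
y_n=\alpha_nz_n+\beta_nu_n+\gamma_nSz_n,\qquad u_n\in Tz_n,\\
x_{n+1}=\vartheta_nhx_n+(1-\vartheta_n)y_n,
\end{cases}\tag{1}$$

with the control conditions

(i) $\vartheta_n\in(0,1)$, $\vartheta_n\to0$ and $\sum_n\vartheta_n=\infty$;

(ii) $\lambda_n\in[a,b]\subset(0,1/L)$, where $L=\max\{2c_1,2c_2\}$;

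(iii) $\alpha_n,\gamma_n\in[a,1)$, $\alpha_n>\beta$ and $\alpha_n+\beta_n+\gamma_n=1$.

Their main result is the following assertion.

**Statement 1.2** ([4, Theorem 3.1]) *Let $f$ be a monotone, continuous, Lipschitz-type continuous bifunction, with each $f(x,\cdot)$ convex and subdifferentiable on $C$. Let $T:C\to CB(C)$ be nonexpansive, $S:C\to C$ a $\beta$-strict pseudo-contraction and $h:C\to C$ a $k$-contraction. Suppose that $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)$ is nonempty and that $Tp=\{p\}$ for $p\in\mathcal F$. Under* (i)–(iii), *the sequence $\{x_n\}$ in* (1) *converges strongly to a point $q\in\mathcal F$ satisfying*

$$\langle q-hq,x-q\rangle\ge0,\quad\forall x\in\mathcal F.\tag{2}$$

This statement needs two corrections. First, (iii) allows $\beta_n=0$, in which case the scheme ignores $T$; the derivation of formula (8) in [4] uses $\liminf\beta_n>0$. Second, the demiclosedness result needed for $T$, namely [4, Lemma 2.11], requires compact values. Examples 3.5 and 3.6 show that each omission, on its own, makes the statement false.

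In this paper we prove the assertion under the two additional conditions

(iv) $\beta_n\ge0$ and $\vartheta_n=o(\beta_n)$;

(v) $T$ has compact values, or $I-T$ is demiclosed at $0$.

Both follow from the hypotheses tacitly used in [4], and (v) is automatic if $H$ is finite-dimensional or $T$ is single-valued. The argument in [4] also uses $\liminf(\alpha_n-\beta)>0$ and continuity of $f$ along weakly convergent sequences. We need neither.

The proof in [4] quotes nine lemmas, among them the sequence lemmas of Xu [7] and Maingé [8], and treats two cases. Saejung and Yotkaew [9] packaged this kind of case analysis as a lemma, and Aoyama and Kohsaka [10] proved a general viscosity theorem for sequences of quasinonexpansive mappings. The shortest treatment of the viscosity step that we know, and the closest to ours, is that of Sulaver [11, Lemmas 2.1 and 2.2], written for a resolvent scheme. It bounds the iterates by induction, derives a recursion, and applies a scalar lemma proved without cases. To use it for (1), one must also supply the descent estimate, the closedness and convexity of $\mathcal F$, and the identification of weak limits.

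Our proof shortens that route in three places.

- We look only at the indices where the error fails to contract. There a single inequality, (7), bounds the iterates, forces the residuals to zero and gives a contradiction. The boundedness induction and the scalar lemma are not needed.
- The descent estimate itself shows that $\mathcal F$ is closed and convex. The sets $F(T)$, $F(S)$ and $\operatorname{Sol}(f,C)$ need no separate study.
- One extragradient inequality gives both descent and the equilibrium property of weak limits, without normal cones or subgradients. One expansion of a square handles weak limits for both $S$ and $T$.

Several ingredients are known. The idea of examining indices where descent fails is Maingé's [8]. The recursion (6) is standard and appears in [11], which also has a condition of type (iv) and an example like Example 3.5 for a different scheme. Lemma 2.2 is the estimate of [3, 5] with the test point left free, as in [12, Lemma 3.5]. Lemma 2.3 is the computation behind the demiclosedness principles of [13–15]. We also use Minty's interchange of variables [16], the removal of a quadratic term as in the auxiliary problem principle [2], and the description of fixed point sets by half-spaces [17].

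## 2 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. Besides Banach's contraction principle, we use only the following textbook facts.

- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed. A lower semicontinuous convex function $\varphi:C\to\mathbb R$ is weakly lower semicontinuous, and $\varphi+\frac12\|\cdot-x\|^2$ has a unique minimizer on $C$.
- The projection $\operatorname{Proj}_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $q\in K$ equals $\operatorname{Proj}_Kx$ exactly when $\langle x-q,v-q\rangle\le0$ for all $v\in K$.

If $\sum_it_i=1$, expanding the inner products gives

$$\Big\|\sum_it_i\xi_i\Big\|^2=\sum_it_i\|\xi_i\|^2-\sum_{i<j}t_it_j\|\xi_i-\xi_j\|^2.\tag{3}$$

**Definition 2.1** For $T:C\to CB(C)$, we say that $I-T$ is *demiclosed at $0$* if $z_n\rightharpoonup x$ in $C$ and $\operatorname{dist}(z_n,Tz_n)\to0$ imply $x\in Tx$.

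**Lemma 2.2** *Let $f$ be a Lipschitz-type continuous bifunction with each $f(x,\cdot)$ convex and lower semicontinuous, and assume* (ii). *Then the points in* (1) *satisfy, for every $v\in C$,*

$$\|z_n-v\|^2+(1-bL)\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2\big)\le\|x_n-v\|^2+2\lambda_nf(w_n,v).\tag{4}$$

*Proof* Let $w$ minimize $\varphi+\frac12\|\cdot-x\|^2$ on $C$, with $\varphi$ convex. Comparing $w$ with $w+t(v-w)$ and letting $t\downarrow0$ gives $\varphi(v)-\varphi(w)+\langle w-x,v-w\rangle\ge0$, that is,

$$2\varphi(w)+\|w-x\|^2+\|v-w\|^2\le2\varphi(v)+\|v-x\|^2.$$

For the two minimizations in (1), this yields

$$\begin{aligned}
2\lambda_nf(x_n,w_n)+\|w_n-x_n\|^2+\|z_n-w_n\|^2&\le2\lambda_nf(x_n,z_n)+\|z_n-x_n\|^2,\\
2\lambda_nf(w_n,z_n)+\|z_n-x_n\|^2+\|v-z_n\|^2&\le2\lambda_nf(w_n,v)+\|v-x_n\|^2.
\end{aligned}$$

Add these inequalities and apply the Lipschitz-type condition to $(x_n,w_n,z_n)$, noting that $2\lambda_nc_i\le bL$. □

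**Lemma 2.3** *If $d_n\rightharpoonup0$, $e_n\to e$ and $\|d_n+e_n\|^2\le\|d_n\|^2+\kappa\|e_n\|^2+o(1)$ with $\kappa<1$, then $e=0$.*

*Proof* Expanding the square gives $(1-\kappa)\|e_n\|^2\le-2\langle d_n,e_n\rangle+o(1)\to0$. □

## 3 Main results

We now prove the corrected form of Statement 1.2. Continuity and subdifferentiability of $f$ are replaced by lower semicontinuity of $f(x,\cdot)$, which follows from either of them.

**Theorem 3.1** *Let $f$ be a monotone, Lipschitz-type continuous bifunction with each $f(x,\cdot)$ convex and lower semicontinuous. Let $T:C\to CB(C)$ be nonexpansive, $S:C\to C$ a $\beta$-strict pseudo-contraction and $h:C\to C$ a $k$-contraction. Suppose that $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)$ is nonempty and that $Tp=\{p\}$ for $p\in\mathcal F$. Under* (i)–(v), *every sequence $\{x_n\}$ generated by* (1) *converges strongly to the unique $q\in\mathcal F$ satisfying* (2).

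*Proof* By (iv), after dropping finitely many indices we may assume that $\beta_n>0$ for all $n$. Put $c=\min\{a,1-bL\}>0$ and

$$\rho_n=\|x_n-w_n\|^2+\|w_n-z_n\|^2+\|z_n-u_n\|^2+\|u_n-Sz_n\|^2.$$

*Step 1. Descent, and the point $q$.* Let $p\in\mathcal F$. Then $\|u_n-p\|\le d_H(Tz_n,\{p\})\le\|z_n-p\|$ and $\|Sz_n-p\|^2\le\|z_n-p\|^2+\beta\|z_n-Sz_n\|^2$. Since $\alpha_n\ge\beta$, identity (3) gives

$$\|y_n-p\|^2\le\|z_n-p\|^2-\alpha_n\beta_n\|z_n-u_n\|^2-\beta_n\gamma_n\|u_n-Sz_n\|^2.$$

Also $f(w_n,p)\le-f(p,w_n)\le0$ and $\beta_n\le1$. Hence (4) with $v=p$ yields

$$\|y_n-p\|^2+c\beta_n\rho_n\le\|x_n-p\|^2.\tag{5}$$

The terms $\|p\|^2$ cancel, so (5) is an affine inequality in $p$. It therefore holds for every $p$ in the closed convex hull of $\mathcal F$, whatever the starting point. If the scheme is started at such a $p$, then (5) gives $\rho_0=0$. Thus $p=w_0=z_0=u_0=Sz_0$, and (4) reduces to $f(p,\cdot)\ge0$, so $p\in\mathcal F$. Hence $\mathcal F$ is closed and convex, and the fixed point $q$ of the contraction $\operatorname{Proj}_{\mathcal F}h$ is the unique solution of (2) in $\mathcal F$.

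*Step 2. The indices where contraction fails.* Put $s_n=\|x_n-q\|^2$ and $\eta=(1-k^2)/2$. Fix $\varepsilon>0$ and let

$$J=\big\{n: s_{n+1}>\max\{\varepsilon,(1-\eta\vartheta_n)s_n\}\big\}.$$

It suffices to show that $J$ is finite. Indeed, if $J$ has no element $\ge N$, then $s_n\le\max\{\varepsilon,\,s_N\prod_{j=N}^{n-1}(1-\eta\vartheta_j)\}$ for $n\ge N$, and the product tends to $0$ by (i).

Take squared norms in

$$(x_{n+1}-q)-\vartheta_n(hq-q)=\vartheta_n(hx_n-hq)+(1-\vartheta_n)(y_n-q).$$

Convexity of $\|\cdot\|^2$ and (5) give

$$s_{n+1}-2\vartheta_n\langle hq-q,x_{n+1}-q\rangle\le(1-2\eta\vartheta_n)s_n-c(1-\vartheta_n)\beta_n\rho_n.\tag{6}$$

For $n\in J$ we have $(1-2\eta\vartheta_n)s_n\le(1-\eta\vartheta_n)^2s_n\le(1-\eta\vartheta_n)s_{n+1}$. Therefore

$$\eta\|x_{n+1}-q\|^2+c(1-\vartheta_n)\frac{\beta_n}{\vartheta_n}\rho_n\le2\langle hq-q,x_{n+1}-q\rangle,\quad n\in J.\tag{7}$$

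Suppose that $J$ is infinite, and take all limits along $J$. By (7) and the Cauchy–Schwarz inequality, $x_{n+1}$ is bounded along $J$. So is $x_n$, because $s_n\le2s_{n+1}$ there. Now (7) and (iv) give $\rho_n\to0$. Thus $w_n,z_n,u_n,Sz_n$, and consequently $y_n$ and $x_{n+1}=y_n+\vartheta_n(hx_n-y_n)$, differ from $x_n$ by sequences tending to $0$ in norm. After passing to an infinite subset of $J$, they all converge weakly to one point $\bar x\in C$, and (7) gives

$$0<\eta\varepsilon\le2\langle hq-q,\bar x-q\rangle.$$

This contradicts (2) once we check that $\bar x\in\mathcal F$.

*Step 3. The point $\bar x$ belongs to $\mathcal F$.* Apply Lemma 2.3 with $d_n=z_n-\bar x$, $d_n+e_n=Sz_n-S\bar x$ and $\kappa=\beta$. Since $e_n\to\bar x-S\bar x$, we get $S\bar x=\bar x$.

If $T$ has compact values, let $v_n$ be a point of $T\bar x$ nearest to $u_n$. Then $\|u_n-v_n\|\le\|z_n-\bar x\|$, and $v_n\to\bar v\in T\bar x$ along a subsequence. The same lemma, with $d_n+e_n=u_n-v_n$ and $\kappa=0$, gives $\bar x=\bar v\in T\bar x$. Under the other alternative in (v), $\bar x\in T\bar x$ holds by definition.

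Finally, for $v\in C$, monotonicity and (4) give

$$2\lambda_nf(v,w_n)\le\|x_n-v\|^2-\|z_n-v\|^2\to0.$$

As $\lambda_n\ge a$, weak lower semicontinuity yields $f(v,\bar x)\le0$. The Lipschitz-type condition for $(\bar x,v,\bar x)$ then shows that $f(\bar x,v)\ge-L\|v-\bar x\|^2$ for every $v\in C$. By convexity, for $0<t\le1$,

$$tf(\bar x,v)\ge f\big(\bar x,\bar x+t(v-\bar x)\big)\ge-Lt^2\|v-\bar x\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ gives $f(\bar x,v)\ge0$. Hence $\bar x\in\mathcal F$. □

The companion result [4, Theorem 3.2] follows under (iv), with no compactness assumption. Let $P(C)$ be the family of nonempty bounded subsets of $C$ in which every point of $H$ has a nearest point. Such sets are closed. For $T:C\to P(C)$, put

$$P_Tx=\{u\in Tx:\|x-u\|=\operatorname{dist}(x,Tx)\}.$$

**Theorem 3.2** *Let $f$, $S$ and $h$ be as in Theorem 3.1. Let $T:C\to P(C)$ be such that $P_T$ is nonexpansive, and suppose that $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)\ne\emptyset$. Under* (i)–(iv), *every sequence $\{x_n\}$ generated by* (1) *with $u_n\in P_Tz_n$ converges strongly to the unique $q\in\mathcal F$ satisfying* (2).

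*Proof* The mapping $P_T$ takes values in $CB(C)$, has the same fixed points as $T$, and satisfies $P_Tp=\{p\}$ at each of them. It remains to verify (v) for $P_T$.

Let $z_n\rightharpoonup x$ and $\delta_n=\operatorname{dist}(z_n,P_Tz_n)\to0$, and fix $v\in P_Tx$. Every point of $P_Tz_n$ is at distance $\delta_n$ from $z_n$. Hence

$$\|z_n-v\|\le\delta_n+\operatorname{dist}(v,P_Tz_n)\le\delta_n+\|z_n-x\|.$$

Lemma 2.3 with $d_n=z_n-x$, $e_n=x-v$ and $\kappa=0$ gives $x=v\in P_Tx$. Now apply Theorem 3.1 to $P_T$. □

Since singletons are compact, we also have the single-valued case.

**Corollary 3.3** *Let $f$, $S$ and $h$ be as in Theorem 3.1, let $T:C\to C$ be nonexpansive, and suppose that $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)\ne\emptyset$. Under* (i)–(iv), *the sequence $\{x_n\}$ generated by* (1) *with $u_n=Tz_n$ converges strongly to the unique $q\in\mathcal F$ satisfying* (2).

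**Remark 3.4** The abstract of [4] mentions pseudomonotone bifunctions, for which $f(x,y)\ge0$ implies $f(y,x)\le0$, although its theorems assume monotonicity. Our proof covers these too, provided that each $f(\cdot,v)$ is weakly sequentially upper semicontinuous. Step 1 uses monotonicity only to obtain $f(w_n,p)\le0$. In Step 3, inequality (4) gives directly $f(\bar x,v)\ge\limsup f(w_n,v)\ge0$.

We close this section by showing that neither (iv) nor (v) can be omitted. In both examples $C=H$, $f=0$, $S=I$, $\beta=0$, $c_1=c_2=\frac12$ and $\lambda_n=a=b=\frac14$, so that $w_n=z_n=x_n$. Both satisfy every hypothesis of Statement 1.2.

**Example 3.5** Let $H=\mathbb R$, $Tx=\{0\}$, $h\equiv1$ and $x_0=1$. Then $\mathcal F=\{0\}$ and (v) holds. Take $M>0$, any $\{\vartheta_n\}$ satisfying (i), any $\beta_n$ with $0\le\beta_n\le\min\{M\vartheta_n,\frac12\}$, and $\alpha_n=\gamma_n=(1-\beta_n)/2$. The scheme becomes

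$$x_{n+1}=\vartheta_n+(1-\vartheta_n)(1-\beta_n)x_n.$$

Since $(1-\vartheta_n)(1-\beta_n)\ge1-(1+M)\vartheta_n$, induction gives $x_n\ge1/(1+M)$. Thus $x_n\not\to0$. In particular, $o(\beta_n)$ cannot be replaced by $O(\beta_n)$ in (iv).

The second example uses a slowly moving, weakly null sequence of unit vectors, a device familiar from Hundal's counterexample for alternating projections [18].

**Example 3.6** Let $H=\mathbb R\times L^2(\mathbb R)$, $h\equiv(4,0)$, $\alpha_n=\gamma_n=\frac14$, $\beta_n=\frac12$ and $\vartheta_n=1/(n+12)$. Then (i)–(iv) hold. Let $g_n$ be the indicator function of $[t_n,t_n+1]$, where $t_n=\sum_{j<n}\vartheta_j$. Then

$$\|g_n\|=1,\qquad\langle g_n,g_{n+1}\rangle=1-\vartheta_n,\qquad g_n\rightharpoonup0.$$

Define

$$x_n=(1,g_n),\qquad y_n=\frac{(1-4\vartheta_n,\ g_{n+1})}{1-\vartheta_n},\qquad u_n=2y_n-x_n.$$

These points satisfy (1) as soon as $u_n\in Tx_n$. We have $\|x_n\|^2=2$ and

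$$\|u_n\|^2-2=4\langle y_n,y_n-x_n\rangle=\frac{4\vartheta_n(11\vartheta_n-1)}{(1-\vartheta_n)^2}<0.$$

Moreover, $u_n\rightharpoonup(1,0)$ while $\|u_n\|\to\sqrt2$, so $\{u_n\}$ has no strongly convergent subsequence. Hence $A=\{u_n/\sqrt2:n\ge0\}$ is closed and lies in the open unit ball.

Define $T:H\to CB(H)$ by $Tx=\|x\|A$. Then $d_H(Tx,Ty)\le\big|\|x\|-\|y\|\big|$, so $T$ is nonexpansive. Also $T0=\{0\}$, $F(T)=\{0\}$ and $u_n\in Tx_n$. Thus $\mathcal F=\{0\}$, but $x_n\rightharpoonup(1,0)$. The iterates do not converge to a point of $\mathcal F$, even weakly.

## 4 Application to variational inequalities

For $G:C\to H$, let $VI(G,C)$ be the set of $x\in C$ such that $\langle Gx,v-x\rangle\ge0$ for all $v\in C$. Theorem 3.1 gives the corrected form of [4, Theorem 4.1].

**Theorem 4.1** *Let $G:C\to H$ be monotone and $L$-Lipschitz, with $L>0$. Let $T:C\to CB(C)$ be nonexpansive, $S:C\to C$ a $\beta$-strict pseudo-contraction and $h:C\to C$ a $k$-contraction. Suppose that $\mathcal F=F(T)\cap F(S)\cap VI(G,C)\ne\emptyset$ and that $Tp=\{p\}$ for $p\in\mathcal F$. Replace the first two lines of* (1) *by*

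$$w_n=\operatorname{Proj}_C(x_n-\lambda_nGx_n),\qquad z_n=\operatorname{Proj}_C(x_n-\lambda_nGw_n).$$

*Under* (i)–(v), *with this $L$ in* (ii), *the sequence $\{x_n\}$ converges strongly to the unique $q\in\mathcal F$ satisfying* (2).

*Proof* The bifunction $f(x,y)=\langle Gx,y-x\rangle$ is monotone, and it is continuous and affine in $y$. Furthermore,

$$f(x,y)+f(y,z)-f(x,z)=\langle Gx-Gy,y-z\rangle\ge-\frac L2\big(\|x-y\|^2+\|y-z\|^2\big),$$

so we may take $c_1=c_2=L/2$. Completing the square shows that the minimizers in (1) are the stated projections. Since $\operatorname{Sol}(f,C)=VI(G,C)$, Theorem 3.1 applies. □
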